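# Double-Step Alternating Extragradient for Finding Local Minimax Points: Stability and Avoidance without Non-Degeneracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Kim & Kim (2024) showed that, for large timescale separation, the double-step alternating extragradient method is exponentially stable at a stationary point with invertible Hessian exactly when the second-order necessary condition for local minimax points holds. Two gaps remain: (i) invertibility excludes all non-isolated solutions, and the required separation is not quantified; (ii) it is unknown whether the method avoids strict non-minimax points when the separation increases. We extend the linear characterization to *every* stationary point, with an explicit threshold, and obtain exponential convergence to non-isolated solutions under an error bound. For invertible Hessians, we find a threshold with the sharp leading constant. We then answer (ii) in the negative: with increasing separation, a non-degenerate strict non-minimax point can attract an open set. Finally, we show that choosing the separation from the gradient norm restores avoidance, for instance for all analytic objectives with isolated stationary points, with a local rate of $e^{-ck/\log k}$.

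## 1. Introduction

Generative adversarial networks and adversarial training lead to sequential games
$$\min_x\max_y f(x,y),$$
for which a natural notion of local solution is the *local minimax point* (Jin et al., 2020). Gradient descent almost surely avoids stationary points that violate the second-order necessary condition for a minimum (Lee et al., 2019). One would like an equally simple minimax method that avoids the corresponding points and converges near the remaining ones.

Kim & Kim (2024) came close with the double-step alternating extragradient (Alt2-EG) method, in a version with fixed timescale separation (FTS) and one with increasing timescale separation (ITS). Their stability theorems allow $\nabla^2_{yy}f$ to be singular. However, they need the full Hessian to be invertible, which fails whenever overparameterization produces a continuum of solutions. They left open both the removal of non-degeneracy and the avoidance property of Alt2-EG-ITS. Our contributions address these two questions.

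- **Fixed Timescale Separation (Section 5)**

  (a) **Stability:** We characterize linear stability with no assumption on the Hessian, and give explicit, dimension-free thresholds and rates.

  (b) **Avoidance:** We prove an avoidance theorem for every value of the separation, with neither a non-degeneracy nor a finiteness assumption.

- **Varying Timescale Separation (Section 6)**

  (a) **Stability:** We extend the local convergence of Alt2-EG-ITS to non-isolated solutions and Hölder continuous Hessians, and improve its rate.

  (b) **Failure of Avoidance:** Alt2-EG-ITS avoids strict non-minimax points with $\lambda_{\max}(\nabla^2_{yy}f)\ne0$. It can converge to the other ones from an open set, even when the Hessian is invertible.

  (c) **Residual-Driven Separation:** Letting the gradient norm determine the separation gives both stability and avoidance, with no knowledge of the solution.

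## 2. Related Work

**Two-Timescale Methods.** Two-timescale gradient descent ascent is stable at strict local minimax points (Jin et al., 2020), and Fiez & Ratliff (2021) and Li et al. (2022) quantified the separation it needs. These results require $\nabla^2_{yy}f\prec0$. Chae et al. (2024) and Kim & Kim (2024) allow a singular $\nabla^2_{yy}f$, using eigenvalue asymptotics that give no explicit threshold. For Lagrangians, Ramirez & Lacoste-Julien (2025) identified the stable points of a related extrapolated dual update with the strict and regular constrained minimizers. Li et al. (2023) adapted the separation to past gradients in the nonconvex-strongly-concave setting.

**Methods with Optimality Tests.** Hu & Simchi-Levi (2026) use function comparisons and random restarts to converge geometrically to calm local minimax points with invertible Hessian. Their guarantee is global when every stationary point is non-degenerate. Chen et al. (2026) give a grid search whose attainable limits are exactly the local minimax points. Its cost per stage is exponential in the dimension, and local attraction holds only at solutions isolated among the stationary points. Both methods test more than a second-order condition, which ours does not. Neither covers attraction to non-isolated solutions, which we obtain with a constant number of gradients per step.

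**Non-Autonomous Dynamics.** Muşat & Boumal (2026) prove saddle avoidance when the linearizations share an invariant splitting and the nonlinear terms are small compared with the spectral gap. Theorem 6.3 shows that such a conclusion fails in general for Alt2-EG-ITS. Our counterexample traps rescaled iterates near a cycle, as does one of Li (2026) for stochastic subgradient methods. Frozen coefficients and indefinite quadratic forms are classical tools (Coppel, 1978), and our passage from local to global avoidance follows Lee et al. (2019).

## 3. Preliminaries

### 3.1. Notations and Problem Setting

Let $z=(x,y)\in\mathbb R^{d_1}\times\mathbb R^{d_2}=\mathbb R^d$, let $F=(\nabla_xf,-\nabla_yf)$, and let $Z=\{F=0\}$ be the set of stationary points. We write
$$H:=\nabla^2f=\begin{bmatrix}A&C\\C^\top&B\end{bmatrix},\qquad R:=\begin{bmatrix}C^\top&B\end{bmatrix}.$$
The matrices $H$ and $DF$ have the same kernel and singular values.

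**Assumption 1** (Smoothness). *$f\in C^2$, and $\nabla_xf$ and $\nabla_yf$ are Lipschitz with constants $L_x$ and $L_y$. Set $L:=(L_x^2+L_y^2)^{1/2}$.*

Assumption 1 is in force throughout. The next two concern a point $z^*\in Z$ and are used only where stated.

**Assumption 2** (Error bound with exponent $\vartheta\in(0,1]$). *For some $K_0$, we have $\operatorname{dist}(z,Z)\le K_0\|F(z)\|^\vartheta$ near $z^*$.*

**Assumption 3** (Hölder Hessian). *$H$ is $\alpha$-Hölder continuous near $z^*$ for some $\alpha\in(0,1]$.*

Assumption 2 holds with $\vartheta=1$ if $H(z^*)$ is invertible, if $f$ is quadratic, or in the overparameterized setting of Section 7. By the inequality of Łojasiewicz (1959), it holds with some $\vartheta$ at every stationary point of a real analytic $f$.

Let $\sigma_+$ denote the smallest positive singular value, with $\sigma_+(0):=L$, and define
$$\mu:=\min\{\sigma_+(H),\sigma_+(R)\}.$$
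If $H$ is invertible, then $\mu$ is its smallest singular value.

### 3.2. Local Minimax Points and the Restricted Schur Complement

A point $z^*$ is a *local minimax point* if there is a function $h$, with $h(\delta)\to0$ as $\delta\to0$, such that
$$f(x^*,y)\le f(x^*,y^*)\le\max_{\|y'-y^*\|\le h(\delta)}f(x,y')$$
for all small $\delta$ and all $\|x-x^*\|,\|y-y^*\|\le\delta$.

Let the columns of $U$ be an orthonormal basis of $\{x:C^\top x\in\operatorname{range}B\}$. The *restricted Schur complement* is $S_{\rm res}:=U^\top(A-CB^\dagger C^\top)U$.

**Definition 1.** *A stationary point is a **second-order point** if $B\preceq0$ and $S_{\rm res}\succeq0$. The other stationary points are the **strict non-minimax points**, and they form the set $\mathcal T^*$.*

Every local minimax point with $h(\delta)=O(\delta)$ is a second-order point (Chae et al., 2024, Proposition 3.2). For $v=(x,y)\in\ker R$, we have $v^\top Hv=x^\top(A-CB^\dagger C^\top)x$. Therefore
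$$S_{\rm res}\succeq0\iff v^\top Hv\ge0\ \text{ for all }v\in\ker R.\tag{1}$$

### 3.3. Stability of Dynamical Systems

An equilibrium $z^*$ is *stable* if, for each starting time and each $\epsilon>0$, all trajectories that start sufficiently close to $z^*$ remain within $\epsilon$ of it. An equilibrium of a fixed $C^1$ map is exponentially stable if the spectral radius $\rho$ of its Jacobian is below $1$, and unstable if $\rho>1$. A method *avoids* a set if the initial points from which it converges to a point of that set have Lebesgue measure zero.

## 4. Stability and Limitations of Alt2-EG

For $\eta>0$ and $\tau,\gamma\ge1$, let $\Lambda_\tau=\operatorname{diag}\{I/\tau,I\}$ and
$$F_{{\rm alt},\gamma}(z):=\Big(\nabla_xf(z),\,-\nabla_yf\big(x-\tfrac\eta\gamma\nabla_xf(z),y\big)\Big).$$
One step of Alt2-EG is
$$w_{\tau,\gamma}(z):=z-\eta\Lambda_\tau F_{{\rm alt},\gamma}\big(z-\eta\Lambda_\tau F_{{\rm alt},\gamma}(z)\big).\tag{2}$$
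Unless stated otherwise, $\gamma=\sqrt\tau$. Alt2-EG-FTS uses a constant $\tau$, and Alt2-EG-ITS uses a prescribed sequence $\tau_k\to\infty$.

The local theory of Kim & Kim (2024) consists of three theorems.

- **Their Theorem 5.4** assumes $\eta<1/L$ and an invertible $H(z^*)$. Then $z^*$ is a second-order point if and only if Alt2-EG-FTS is exponentially stable there for all large $\tau$.
- **Their Theorem 5.5** assumes $\eta L<(\sqrt5-1)/(2\sqrt2)\approx0.437$ and that $B$ or $S_{\rm res}$ is invertible. Then Alt2-EG-FTS avoids a given point of $\mathcal T^*$ for large $\tau$, and all of $\mathcal T^*$ if that set is finite.
- **Their Theorem 6.1** assumes $\eta<1/L$, $f\in C^3$ and $\tau_k=k^a$ with $0<a<1/2$. Then Alt2-EG-ITS converges locally to second-order points with invertible $H$, at the rate $O(k^{-1/2}e^{-2\sqrt k})$.

This leaves two limitations.

1. All three theorems need non-degeneracy, and the threshold on $\tau$ is not quantified.
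2. The version that needs no threshold has no avoidance guarantee.

## 5. Addressing the First Limitation: Removing Non-Degeneracy

### 5.1. Stability Analysis of Alt2-EG-FTS

We estimate the eigenvectors of the Jacobian directly. The resulting bounds do not depend on the rank of $B$ or on its smallest nonzero eigenvalue.

**Theorem 5.1.** *Let $0<\eta<1/L$, let $z^*$ be any stationary point, and let $M:=Dw_{\tau,\sqrt\tau}(z^*)$.*

*(i) Suppose that $z^*$ is a second-order point and*
$$\sqrt\tau\ge\max\Big\{\frac{50}{(\eta\mu)^2},\ \frac2{1-\eta L}\Big\}.$$
*Then $M$ is the identity on $\ker H$, and on an invariant complement its spectral radius is at most*
$$\rho_\tau:=1-\frac{(1-\eta L)^2\eta\mu}{8\tau}.$$
*If Assumption 2 also holds with $\vartheta=1$, then $z^*$ is stable. In that case, for each $\varrho\in(\rho_\tau,1)$, every trajectory starting close enough to $z^*$ converges to a stationary point at the rate $O(\varrho^k)$.*

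*(ii) Suppose that $z^*\in\mathcal T^*$. If $B\preceq0$, then $\rho(M)>1$ for every $\tau\ge1$. Otherwise, $\rho(M)>1$ whenever $\sqrt\tau\ge4/(\eta\lambda_{\max}(B))$.*

Thus a stationary point is a second-order point **if and only if** the powers of $M$ are bounded for every large $\tau$. Under a linear error bound, this is also equivalent to stability for every large $\tau$. Theorem 5.4 of Kim & Kim (2024) is the case $\ker H=\{0\}$. In that case we can locate the threshold precisely.

**Theorem 5.2.** *Let $z^*$ be a second-order point with invertible Hessian, and let $\tau,\gamma\ge1$ satisfy $\eta L(1+\eta L/\gamma)<1$. Then $z^*$ is exponentially stable for $w_{\tau,\gamma}$ whenever*
$$\frac\tau\gamma>\frac1{\eta\mu}.$$
*Conversely, let $\nu\ge\mu>0$ and $f=-\frac12(\nu-\mu)x^2+\sqrt{\mu\nu}\,xy$. The origin is a second-order point with Hessian eigenvalues $\mu$ and $-\nu$, and it is unstable whenever*
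$$\frac\tau\gamma\le\frac1{\eta\mu}-\frac1{\eta\nu}-1.$$

The two bounds differ by a constant as $\mu\to0$ with $\eta$ and $\nu$ fixed. For $\gamma=\sqrt\tau$, the worst-case threshold on $\tau$ is therefore asymptotic to $(\eta\mu)^{-2}$.

### 5.2. Avoidance Analysis of Alt2-EG-FTS

**Theorem 5.3.** *Let $0<\eta\le4/(9L)$. For every $\tau\ge1$, Alt2-EG-FTS avoids*
$$\Big\{z\in\mathcal T^*:\ \lambda_{\max}(B(z))\notin\big(0,\tfrac4{\eta\sqrt\tau}\big)\Big\}.$$

Any finite subset of $\mathcal T^*$ lies in this set for large $\tau$, so we recover Theorem 5.5 of Kim & Kim (2024) without its non-degeneracy assumption. If $f$ is concave in $y$, all of $\mathcal T^*$ is avoided for every $\tau\ge1$.

## 6. Addressing the Second Limitation: Varying Timescale Separation

### 6.1. Stability Analysis of Alt2-EG-ITS

**Theorem 6.1.** *Let $z^*\in Z$ satisfy Assumption 2 with $\vartheta=1$ and Assumption 3, and suppose that all stationary points in a neighborhood of $z^*$ are second-order points. Let $0<\eta<1/L$, $\tau_k\to\infty$ and $\tau_{k+1}^{3/2}-\tau_k^{3/2}\to0$. Then $z^*$ is stable for Alt2-EG-ITS. Moreover, there is $c>0$ such that every trajectory starting close enough to $z^*$ converges to a second-order point $z_\infty$, with*
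$$\|z_k-z_\infty\|=O\Big(\exp\Big(-c\sum_{j<k}\frac1{\tau_j}\Big)\Big).\tag{3}$$

For $f\in C^3$, the hypotheses hold at every second-order point with invertible Hessian. The schedule $\tau_k=(k+1)^a$ with $0<a<2/3$ gives the rate $e^{-ck^{1-a}}$. This improves on $k^{-1/2}e^{-2\sqrt k}$ throughout the previously covered range $a<1/2$. The schedule $\tau_k=\log(k+3)$ gives $e^{-ck/\log k}$. The example $f=x^2-y^2$ shows that (3) is optimal up to the value of $c$.

### 6.2. Avoidance and Its Failure for Alt2-EG-ITS

**Theorem 6.2.** *Let $0<\eta\le4/(9L)$, $\tau_k\to\infty$ and $\sum_k1/\tau_k=\infty$. Then Alt2-EG-ITS avoids $\{z\in\mathcal T^*:\lambda_{\max}(B(z))\ne0\}$.*

The remaining case is a true exception. For $x=(u,v)\in\mathbb R\times\mathbb R^2$ and $y\in\mathbb R^2$, let
$$f(u,v,y)=-\tfrac12u^2+\langle v,y\rangle+\chi(u,y)\big(u\|y\|^2-\tfrac14\|y\|^4\big).\tag{4}$$
Here $\chi$ is smooth, compactly supported and equal to $1$ near the origin. It serves only to enforce Assumption 1.

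**Theorem 6.3.** *The origin is the only stationary point of (4). Its Hessian is invertible, it belongs to $\mathcal T^*$, and it is not a local minimax point. Nevertheless, for every $0<\eta\le4/(9L)$ and every schedule with $\tau_k\to\infty$ and $\tau_{k+1}-\tau_k\to0$, Alt2-EG-ITS converges to the origin from a nonempty open set.*

This covers every schedule in Theorem 6.1, however slowly it grows. In the example, $y$ rotates with amplitude about $\eta^{1/2}\tau_k^{-1/4}$, and the term $u\|y\|^2$ cancels the unstable drift of $u$. Increasing $\tau_k$ shrinks this motion onto the origin.

### 6.3. Residual-Driven Timescale Separation

In the counterexample, the separation is large relative to the distance from the stationary point, so the nonlinear terms compete with the linear ones. We can prevent this by tying $\tau$ to the residual.

Fix a nondecreasing, unbounded $\varphi:[0,\infty)\to[1,\infty)$ such that $\varphi^2$ is $1$-Lipschitz. Two examples are $\sqrt{1+s}$ and $1+\frac12\log(1+s)$.

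**Algorithm 1** (Alt2-EG-RTS). If $F(z_k)=0$, set $z_{k+1}=z_k$. Otherwise, set
$$\tau_k=\varphi\Big(\log\Big(1+\frac1{\eta\|F(z_k)\|}\Big)\Big),\qquad z_{k+1}=w_{\tau_k,\sqrt{\tau_k}}(z_k).$$

This costs one additional partial gradient per step.

Call $z^*\in Z$ *regular* if it satisfies Assumption 2 with some $\vartheta$ and Assumption 3, and if $B\preceq0$ and $\operatorname{rank}R$ is constant on the stationary points in a neighborhood of $z^*$. A regular point may be degenerate and non-isolated.

**Theorem 6.4.** *Let $0<\eta\le1/(3L)$.*

*(i) If $z^*$ is as in Theorem 6.1, the conclusions of that theorem hold for Alt2-EG-RTS. For $\varphi(s)=1+\frac12\log(1+s)$, the rate is $O(e^{-ck/\log k})$.*

*(ii) Alt2-EG-RTS avoids the set of points of $\mathcal T^*$ that are regular or satisfy $\lambda_{\max}(B)\ne0$.*

**Corollary 6.5.** *Let $0<\eta\le1/(3L)$. Suppose that $f$ is analytic with isolated stationary points, or that $H$ is locally Hölder and invertible on $Z$. Then, for almost every initial point, the limit of Alt2-EG-RTS is a second-order point whenever it exists. For an arbitrary analytic $f$, the method avoids $\mathcal T^*\setminus X$, where $X$ is closed and nowhere dense in $Z$.*

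## 7. Examples

**Example 1** (Overparameterization). Let $g$ be smooth, with a second-order point at the origin where $\nabla^2g$ is invertible, such as $g(a,b)=-a^2+2ab$. Suppose that, near $z^*$,
$$f(x,y)=g(\Phi(x),\Psi(y)),$$
where $\Phi$ and $\Psi$ are smooth submersions that vanish at $x^*$ and $y^*$ and have fibers of positive dimension.

Locally $Z=\{\Phi=0,\Psi=0\}$, and $\|F\|$, $\|(\Phi,\Psi)\|$ and $\operatorname{dist}(\cdot,Z)$ are comparable. On $Z$ we have $H=T^\top(\nabla^2g)T$, where $T=\operatorname{diag}\{D\Phi,D\Psi\}$ is surjective. By (1), these stationary points are second-order points. Theorems 5.1, 6.1 and 6.4 therefore give local convergence. Here $H$, $B$ and $S_{\rm res}$ are all singular, so none of the theorems recalled in Section 4 applies.

**Example 2.** For (4) and $\eta\le1/(3L)$, the origin is avoided by Alt2-EG-RTS, and by Alt2-EG-FTS for every $\tau$. It attracts an open set under Alt2-EG-ITS with the schedules of Theorem 6.3.

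## 8. Conclusion

The link between Alt2-EG and the second-order necessary condition holds without non-degeneracy and with explicit thresholds. A prescribed increasing separation preserves local convergence but can destroy avoidance, while a residual-driven separation gives both.

Some restrictions remain. We do not quantify the neighborhoods of attraction, which can be very small for Alt2-EG-RTS. A second-order point need not be a local minimax point. We also do not know whether the exceptional set $X$ in Corollary 6.5 can be removed.

## A. Conventions and Common Tools

The methods depend on $f$ and $\eta$ only through $\eta f$. Except in the two explicit examples, we replace $f$ by $\eta f$ and take step size $1$. The constants $L$ and $\mu$ then become $\ell:=\eta L<1$ and $\eta\mu$, and $H$ and its blocks have norm at most $\ell$.

We write $P:=-B$. For $\gamma=\sqrt\tau$ and $t:=\tau^{-1/2}$, the map (2) is
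$$w_t(z)=z-G_t(z-G_t(z)),\qquad G_t(z):=\big(t^2\nabla_xf(z),\,-\nabla_yf(x-t\nabla_xf(z),y)\big).$$
This also makes sense at $t=0$. The letter $K$ denotes constants that are independent of $t$, $k$ and the trajectories, and may change from line to line.

**Lemma A.1.** *Let $t,t'\in[0,1]$ and $\ell':=\ell(1+\ell/2)$.*

*(a) $G_t$ is $\ell'$-Lipschitz, and $w_t-\mathrm{id}$ is $\ell'(1+\ell')$-Lipschitz. The last constant is below $1$ if $\ell\le4/9$, and below $0.55$ if $\ell\le1/3$.*

*(b) $\|w_t(z)-z\|\le(1+\ell)(1+\ell+\ell^2)\|F(z)\|$.*

*(c) If $\ell\le1/3$, then $\|w_t(z)-w_{t'}(z)\|\le4|t-t'|\,\|F(z)\|$.*

*Proof.* The squared Lipschitz constant of $G_t$ is at most
$$L_x^2+L_y^2(1+L_x)^2\le\ell^2+\ell^3+\ell^4/4=\ell'^2,$$
which gives (a). Next, $\|G_t(z)\|\le(1+\ell)\|F(z)\|$, so $\|F(z-G_t(z))\|\le(1+\ell+\ell^2)\|F(z)\|$. This gives (b).

For $\ell\le1/3$ we have $\|G_t(z)-G_{t'}(z)\|\le2.1|t-t'|\|F(z)\|$. Hence (c) holds with the constant $2.1(1+\ell+\ell^2+\ell')\le4$. ∎

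**Lemma A.2.** *Let $r>1$, and let $\mathcal N$ be a compact set of real $d\times d$ matrices with spectral radius above $r$ and no eigenvalue of modulus $r$. There are quadratic forms $Q_N$, continuous in $N\in\mathcal N$ and each taking a positive value, and there is $\delta>0$, such that*
$$Q_{N'}(v')\ge r^2Q_N(v)+\tfrac14\|v\|^2\tag{5}$$
*whenever $N,N'\in\mathcal N$, $\|N'-N\|\le\delta$ and $\|v'-Nv\|\le\delta\|v\|$.*

*Proof.* Let $\Pi_+$ and $\Pi_-$ be the spectral projections of $N$ for the outside and the inside of the circle of radius $r$. With $N^{-1}$ taken on the range of $\Pi_+$, set
$$Q_N(v):=\sum_{j\ge1}r^{2j-2}\|N^{-j}\Pi_+v\|^2-\sum_{j\ge0}r^{-2j-2}\|N^j\Pi_-v\|^2.$$
Cauchy's formula on circles slightly larger and slightly smaller than this one shows that the terms are continuous and that the series converge uniformly on $\mathcal N$. The form is positive on nonzero vectors in the range of $\Pi_+$. Shifting indices gives
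$$Q_N(Nv)-r^2Q_N(v)=\|\Pi_+v\|^2+\|\Pi_-v\|^2\ge\tfrac12\|v\|^2.$$
Uniform continuity now yields (5). ∎

Consider a system $z_{k+1}=W_k(z_k)$. Call a point *thin* if it has an open neighborhood $\mathcal U$ such that, for every large $k$, the states at time $k$ whose trajectories stay in $\mathcal U$ forever form a null set.

**Lemma A.3.** *(a) A set $E$ is null if, for each $z\in E$, there is a nonempty open cone $\mathcal C$ such that $z+\mathcal C$ contains no point of $E$ near $z$.*

*(b) A point $z^*$ is thin if there is a matrix $M$ with $\rho(M)>1$ such that*
$$W_k(z')-W_k(z)=M(z'-z)+o(\|z'-z\|)\quad\text{as }z,z'\to z^*,\ k\to\infty.$$

*(c) If every $W_k-\mathrm{id}$ is a contraction, the system avoids the set of all thin points.*

*Proof.* (a) No point of $E$ is a density point of $E$. The Lebesgue density theorem, for outer measure, gives the claim.

(b) Apply Lemma A.2 with $\mathcal N=\{M\}$ and a suitable $r\in(1,\rho(M))$. Take two trajectories that stay in a small ball about $z^*$ from a large time on. If $Q_M$ were positive on their difference, (5) would make it unbounded. Hence (a) applies with $\mathcal C=\{Q_M>0\}$.

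(c) Countably many of the neighborhoods $\mathcal U$ cover the thin points, and a trajectory converging to a thin point eventually stays in one of them. Each $W_k$ is a bi-Lipschitz bijection, so preimages of null sets are null. Take the union over neighborhoods and times. ∎

## B. Proofs for Section 5

For general $\tau$ and $\gamma$, put $\epsilon=1/\tau$, $\beta=1/\gamma$ and $t=\gamma/\tau$. When $\gamma=\sqrt\tau$, this gives $\beta=t$ and $\epsilon=t^2$. At a stationary point, $Dw_{\tau,\gamma}=I-J+J^2$, where
$$J=\begin{bmatrix}\epsilon A&\epsilon C\\-C^\top+\beta C^\top A&P+\beta C^\top C\end{bmatrix}=\begin{bmatrix}\epsilon I&0\\\beta C^\top&I\end{bmatrix}DF.$$
Thus $\ker J=\ker H$ and $\|J\|\le\ell+\beta\ell^2$.

Given $\lambda\in\mathbb C$, set $s=\lambda/\epsilon$ and $\theta=\lambda/t$. By the row operation of Kim & Kim (2024, Appendix B.3), the equation $Jz=\lambda z$ is equivalent to
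$$Ax+Cy=sx,\qquad(P-\lambda I)y=(1-\theta)C^\top x.\tag{6}$$
The second equation can also be written as
$$Rz=\theta(C^\top x-ty).\tag{7}$$
We will also use the identity
$$|1-\lambda+\lambda^2|^2=1-2(\operatorname{Re}\lambda)|1-\lambda|^2-|\lambda|^2(1-|\lambda|^2).\tag{8}$$
In eigenvector computations, a superscript $*$ denotes the conjugate transpose.

**Lemma B.1.** *Let $\gamma=\sqrt\tau$, $B\preceq0$, $\sigma_+(R)\ge m$ with $0<m\le1$, and $t\le m^2/50$. Let $\lambda=t^2s\ne0$ be an eigenvalue of $J$.*

*(a) If $s$ is not real, then $\operatorname{Re}s\ge1$.*

*(b) If $s$ is real, then $s\ge-1$. If also $s\le1$, a real eigenvector $z=(x,y)$ can be normalized so that*
$$\|x\|=1,\qquad\|y\|\le3/m,\qquad\|Rz\|\le2t|s|.$$

*Proof.* By (7), $y\in\operatorname{range}R$. Hence
$$\|Cy\|^2+\|Py\|^2=\|R^\top y\|^2\ge m^2\|y\|^2.\tag{9}$$

(a) By (6),
$$x^*Cy=s\|x\|^2-x^*Ax,\qquad y^*C^\top x=t\|y\|^2+\frac{y^*(P-tI)y}{1-\theta}.$$
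The imaginary parts sum to zero. Since $s=\theta/t$ and $\operatorname{Im}\theta\ne0$, we obtain
$$|1-\theta|^2\|x\|^2=t\big(t\|y\|^2-y^*Py\big).$$
So $y\ne0$, and we normalize $\|y\|=1$. Then $|1-\theta|\|x\|\le t$ and $y^*Py\le t$. By (6), $\|(P-\lambda I)y\|\le t$, which gives $|\lambda|\le2t$ and $\|Py\|\le3t$. By (9), $\|Cy\|^2\ge m^2-9t^2$.

If $\operatorname{Re}\theta\ge1/2$, then $\operatorname{Re}s\ge1/(2t)\ge1$. Otherwise $\|x\|\le2t$, and the two block rows of $Jz=\lambda z$ give
$$\begin{aligned}(\operatorname{Re}\lambda)\big(\|x\|^2/t^2+1\big)&=x^*Ax+y^*Py+t\|Cy\|^2+t\operatorname{Re}\,(Cy)^*Ax\\&\ge tm^2-7t^2\ge43t^2.\end{aligned}$$
The second factor on the left is at most $5$, so again $\operatorname{Re}s\ge1$.

(b) For $\sigma>0$, eliminating $y$ from (6) shows that $-t^2\sigma$ is an eigenvalue exactly when
$$\Gamma(\sigma):=\sigma I+A+(1+t\sigma)C(P+t^2\sigma I)^{-1}C^\top\tag{10}$$
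is singular. Since $\Gamma(\sigma)\succ0$ for $\sigma>1$, we have $s\ge-1$.

If $|s|\le1$, then (7) gives $\|Rz\|\le t|s|(\|x\|+t\|y\|)$. Using $Hz=(sx,Rz)$ and (9),
$$m\|y\|\le\|H(0,y)\|\le\|Hz\|+\|x\|\le(2+t)\|x\|+t^2\|y\|.$$
Thus $\|y\|\le3\|x\|/m$, so $x\ne0$. The bound on $Rz$ follows from $3t/m\le1$. ∎

### B.1. Proof of Theorem 5.1

**Nonzero eigenvalues in (i).** Apply Lemma B.1 with $m=\eta\mu$. Suppose that $s$ is real with $0<|s|\le1$, and normalize $z$ as in part (b). Then
$$|z^\top Hz-s|=|y^\top Rz|\le|s|/8,\qquad\|Hz\|^2\le1.01s^2.$$
Write $z=v+e$ with $v\in\ker R$ and $\|e\|\le\|Rz\|/m\le|s|/25$. By (1),
$$z^\top Hz=v^\top Hv+2e^\top Hz-e^\top He\ge-|s|/8.$$
This forces $s>0$. Since $\sigma_+(H)\ge m$, we also have $7s/8\le z^\top Hz\le\|Hz\|^2/m$, and so $s\ge m/2$.

Hence every nonzero eigenvalue of $J$ satisfies $\operatorname{Re}\lambda\ge mt^2/2$. Moreover, $|\lambda|\le\ell+t\ell^2\le(1+\ell)/2$. By (8), $|1-\lambda+\lambda^2|\le\rho_\tau$.

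**The zero eigenvalue.** Suppose that $z=(x,y)=Jz'$ lies in $\ker H$. Then $Hz'=(x/t^2,\ C^\top x/t-y)$, so $y\in\operatorname{range}R$. Since $C^\top x=Py$,
$$0=z^\top Hz'=\|x\|^2/t^2+y^\top Py/t-\|y\|^2,$$
and thus $\|x\|\le t\|y\|$. On the other hand,
$$m\|y\|\le\|H(0,y)\|=\|H(x,0)\|\le\|x\|.$$
As $t<m$, we get $z=0$. Therefore $\mathbb R^d=\ker H\oplus\operatorname{range}J$, which proves the spectral claim.

**Convergence.** Fix $t$ and $\varrho\in(\rho_\tau,1)$. By the spectral claim, $K_0\|DF(z^*)M^n\|<\varrho^n$ for some $n$. The $C^1$ map $F\circ w_t^n$ is then $(\varrho^n/K_0)$-Lipschitz near $z^*$, and it vanishes on $Z$. Comparing $z$ with a nearest stationary point and using Assumption 2 gives
$$\|F(w_t^n(z))\|\le\varrho^n\|F(z)\|$$
near $z^*$. By Lemma A.1(b), these $n$ steps have total length $O(\|F(z)\|)$.

By induction, a trajectory starting close enough to $z^*$ remains in this neighborhood and has total length $O(\|F(z_0)\|)$. The length of its tail after step $k$ is $O(\varrho^k)$, and its limit is stationary.

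**Part (ii).** A negative eigenvalue $\lambda$ of $J$ gives the eigenvalue $1-\lambda+\lambda^2>1$ of $M$, so it suffices to find one.

First let $B\preceq0$. For $v=(x,y)\in\ker R$ we have $C^\top x=Py$, and hence
$$x^\top\Gamma(\sigma)x\le v^\top Hv+\sigma\|x\|^2+t\sigma\,y^\top Py.\tag{11}$$
By (1), we can choose $v$ so that the right side is negative for small $\sigma>0$. Since $\Gamma(\sigma)\succ0$ for $\sigma>1$, some $\Gamma(\sigma)$ is singular. Neither (10) nor (11) requires $t$ to be small.

Now let $\lambda_{\max}(B)\ge4t$, so that $t\le1/4$. For $\lambda=-b$ with $b\ge t$, eliminating $x$ from (6) gives the symmetric matrix
$$bI-B+(1+b/t)\,C^\top(bt^{-2}I+A)^{-1}C.$$
At $b=t$, it is bounded above by $\frac{11}3tI-B$, so it has a negative eigenvalue. It is positive definite for large $b$, and therefore singular for some $b>t$. ∎

### B.2. Proof of Theorem 5.2

Here $t=\gamma/\tau<m:=\eta\mu$. For $\kappa>0$, let
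$$S_\kappa:=A+C(P+\kappa I)^{-1}C^\top.$$

We first show that $S_\kappa\succ0$ for small $\kappa$. Otherwise, the nested compact sets $\{\|x\|=1:x^\top S_\kappa x\le0\}$ have a common point $x$. Letting $\kappa\to0$ shows that $v=(x,P^\dagger C^\top x)$ lies in $\ker R$ and satisfies $v^\top Hv\le0$. By (1), $Hv$ is orthogonal to $\ker R$. Hence $Hv=R^\top y=H(0,y)$ for some $y$. Invertibility of $H$ gives $x=0$, a contradiction.

For $0<\kappa<m$, the matrix $H-\operatorname{diag}\{0,\kappa I\}$ is invertible, and so is its Schur complement $S_\kappa$. By continuity, $S_t\succ0$.

Suppose that $J$ has an eigenvalue with $\operatorname{Re}\lambda\le0$. Then $\lambda\ne0$, so $P-\lambda I$ is invertible and $x\ne0$ in (6). For every $p\ge0$,
$$\operatorname{Re}\frac{1-\theta}{p-\lambda}-\frac1{p+t}=\frac{tp+p|\lambda|^2/t-(t+p^2/t)\operatorname{Re}\lambda}{|p-\lambda|^2(p+t)}\ge0.$$
Eliminating $y$ from (6) and diagonalizing $P$ now gives
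$$(\operatorname{Re}s)\|x\|^2\ge x^*S_tx>0,$$
a contradiction. Since $\|J\|<1$, identity (8) proves exponential stability.

In the example, the trace and determinant of $J$ are
$$T=-\eta\epsilon(\nu-\mu)+\eta^2\beta\mu\nu,\qquad\Delta=\eta^2\epsilon\mu\nu>0.$$
The stated condition is equivalent to $T+\Delta\le0$. In that case,
$$\det(I-J+J^2)=1-(T+\Delta)+(T^2-T\Delta+\Delta^2)>1,$$
so the spectral radius exceeds $1$. ∎

### B.3. Proof of Theorem 5.3

By Theorem 5.1(ii) and Lemma A.3(b), every point of the stated set is thin. Lemmas A.1(a) and A.3(c) finish the proof. ∎

## C. Proofs for Section 6

The Jacobians are not normal, so their eigenvalues alone do not control their products. We rescale the variables and group the steps into blocks of length comparable to $\tau$. For $p\in Z$, set
$$\Sigma_t:=\operatorname{diag}\{I,tI\},\qquad\tilde M(p,t):=\Sigma_t\,Dw_t(p)\,\Sigma_t^{-1}.$$

**Lemma C.1.** *Let $p\in Z$ satisfy $B(p)\preceq0$, and let $t=\tau^{-1/2}\le(1-\ell)/2$. Then $\tilde M=\tilde M(p,t)$ satisfies $\|\tilde M\|\le1+Kt^2$.*

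*Moreover, let $n\le n_*\lceil\tau\rceil$ and $\delta\le1$, and suppose that, for $j<n$,*
$$|t_j-t|\le\delta t^2,\qquad\|\Delta_{j+1}-Dw_{t_j}(p)\Delta_j\|\le\delta t^3\|\Delta_j\|.$$
*Then $\|\Sigma_t\Delta_n-\tilde M^n\Sigma_t\Delta_0\|\le K\delta\|\Sigma_t\Delta_0\|$, where $K$ depends only on $n_*$.*

*Proof.* We have
$$\Sigma_tJ\Sigma_t^{-1}=J'+t^2\begin{bmatrix}A&0\\C^\top A&0\end{bmatrix},\qquad J':=\begin{bmatrix}0&tC\\-tC^\top&P+tC^\top C\end{bmatrix}.\tag{12}$$
The symmetric part of $J'$ is positive semidefinite, and $\|J'\|\le\ell+2t\le1$. With $u=v-J'v$, the usual extragradient identity gives
$$\|v-J'u\|^2=\|v\|^2-2\langle J'u,u\rangle+\|J'^2v\|^2-\|J'v\|^2\le\|v\|^2.$$
Thus $\|I-J'+J'^2\|\le1$, which proves the first claim.

The formula for $J$ shows that $\Sigma_t(Dw_{t_j}(p)-Dw_t(p))\Sigma_t^{-1}=O(|t_j-t|)$. Since $\|\Delta_j\|\le\|\Sigma_t\Delta_j\|/t$, it follows that
$$\|\Sigma_t\Delta_{j+1}-\tilde M\Sigma_t\Delta_j\|\le K\delta t^2\|\Sigma_t\Delta_j\|.$$
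After $n$ steps, the relative error is at most $(1+Kt^2+K\delta t^2)^n-(1+Kt^2)^n=O(\delta)$. ∎

Under Assumption 3, put $\omega:=1+4/\alpha$. The Jacobian $Dw_{t'}(z)$ is a polynomial in $t'$ and in Hessians evaluated within $K\|z-p\|$ of $p$. So if $p\in Z$ is near $z^*$, $t$ is small, and $z,z'$ are within $O(t^{\omega-1})$ of $p$, then
$$\|w_{t'}(z')-w_{t'}(z)-Dw_{t'}(p)(z'-z)\|\le Kt^4\|z'-z\|\quad\text{for all }t'\in[0,1].\tag{13}$$

### C.1. Proof of Theorem 6.1

**Step 1: $\mu$ is bounded below on $Z$ near $z^*$.** That an error bound forces constant Jacobian rank is known (Behling & Iusem, 2013). We include the short argument.

Take $p\in Z$ near $z^*$ and a vector $v$, and let $p_h$ be a stationary point nearest to $p+hv$. Then
$$\|p+hv-p_h\|\le K_0h\|H(p)v\|+o(h).$$
As $h\downarrow0$, every limit point of $(p_h-p)/h$ lies in $\ker H(p)$. Hence $\operatorname{dist}(v,\ker H(p))\le K_0\|H(p)v\|$, so the nonzero eigenvalues of $H(p)$ have modulus at least $1/K_0$. In particular, the number $n_-$ of negative eigenvalues is constant on $Z$ near $z^*$.

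At a second-order point, $\operatorname{rank}R=n_-$. Indeed, (1) gives $n_-\le\operatorname{rank}R$. Conversely, the form $H$ is nonpositive on $\{0\}\times\operatorname{range}R$, and this subspace meets $\ker H$ only at $0$. It therefore projects injectively into the negative eigenspace of $H$.

So $\operatorname{rank}R$ is constant on $Z$ near $z^*$, and $\sigma_+(R)$ is continuous there. This proves the claim.

**Step 2: linear contraction over a block.** Let $p\in Z$ be near $z^*$ and let $t$ be small. Consider the operator $N$ induced by $\tilde M(p,t)^{\lceil\tau\rceil}$ on the quotient of $\mathbb R^d$ by $V:=\Sigma_t\ker H(p)$.

Lemma C.1 gives $\|N\|\le K$. Step 1 and Theorem 5.1(i) give $\rho(N)\le e^{-c}$ with a uniform $c>0$. By Cramer's rule, the resolvent of $N$ is uniformly bounded on the circle of radius $e^{-c/2}$. Cauchy's formula then gives an integer $n_*$, independent of $p$ and $t$, such that
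$$\operatorname{dist}\big(\tilde M^{n_*\lceil\tau\rceil}v,\,V\big)\le\|v\|/4\quad\text{for all }v.\tag{14}$$

**Step 3: nonlinear contraction over a block.** Define
$$a_k:=\min_{p\in Z}\|\Sigma_{t_k}(z_k-p)\|,\qquad k':=k+n_*\lceil\tau_k\rceil,\qquad t:=t_k.$$
We claim that, for a small $\delta>0$ and a small ball $\mathcal U$ about $z^*$, the conditions
$$z_k\in\mathcal U,\qquad t\le\delta,\qquad a_k\le t^\omega,\qquad|t_j-t|\le\delta t^2\quad(k\le j\le k')\tag{15}$$
imply
$$a_{k'}\le a_k/2\le t_{k'}^\omega,\qquad\|z_j-z_k\|\le K\sqrt{a_k}\quad(k\le j\le k').\tag{16}$$

Let $p$ attain $a_k$, and put $\Delta_j=z_j-p$. By induction on $j$, (13) allows us to apply Lemma C.1, with $K\delta$ in place of $\delta$, throughout the block. The lemma gives $\|\Delta_j\|\le Ka_k/t=O(t^{\omega-1})$, which continues the induction. Since $a_k\le t^2$, this also proves the second bound in (16).

By (14), there is $v\in\ker H(p)$ with
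$$\|\Sigma_t(\Delta_{k'}-v)\|\le(\tfrac14+K\delta)a_k,\qquad\|v\|\le Ka_k/t.$$
Assumptions 2 and 3 give
$$\operatorname{dist}(p+v,Z)\le K\|v\|^{1+\alpha}\le Kt^3a_k.$$
Replacing $\Sigma_t$ by $\Sigma_{t_{k'}}$ multiplies norms by at most $1+\delta t$. For small $\delta$, this proves (16).

**Step 4: iteration.** Over a block, $t_j^{-3}=\tau_j^{3/2}$ changes by $o(t^{-2})$, so $t_j-t=o(t^2)$. The conditions on the schedule in (15) therefore hold from some time $k_1$ on.

If $z_{k_1}$ is close enough to $z^*$, we can apply (16) to successive blocks. The values $a_k$ at least halve in each block, so the trajectory stays within $K\|z_{k_1}-z^*\|^{1/2}$ of $z_{k_1}$. In particular it remains in $\mathcal U$, and it converges to a point of $Z$.

After $i$ blocks, the distance to the limit is $O(2^{-i/2})$. Each block adds a bounded amount to $\sum_j1/\tau_j$, which proves (3). The finitely many steps before $k_1$ are continuous and fix $z^*$, so stability holds from any starting time. ∎

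### C.2. Proof of Theorem 6.2

By Lemmas A.1(a) and A.3(c), it suffices to show that each point $z^*$ of the stated set is thin.

If $b:=\lambda_{\max}(B)>0$, then $Dw_0(z^*)$ has the eigenvalue $1+b+b^2$. Since $Dw_t(z)$ is jointly continuous, Lemma A.3(b) applies.

Otherwise $B\prec0$, and $S:=A-CB^{-1}C^\top$ has a negative eigenvalue, where all blocks are evaluated at $z^*$. Write the difference of two trajectories as $\Delta=(\xi,\ e-B^{-1}C^\top\xi)$. Expanding the two stages of $w_t$ gives
$$\xi^+=\xi-t^2\big(S\xi+O(\|e\|)+o(\|\Delta\|)\big),\qquad e^+=(I-P+P^2)e+o(\|\Delta\|).\tag{17}$$
These estimates are uniform as both points approach $z^*$ and $t\to0$.

Choose $a>0$ such that $S+aI$ is invertible and has a negative eigenvalue, and let $q(\xi):=-\xi^\top(S+aI)\xi$. Consider the nonempty open cone
$$\mathcal C:=\{\|e\|<\delta\|\xi\|,\ q(\xi)>0\}.$$
On this cone, (17) gives
$$q(\xi^+)\ge(1+at^2)^2q(\xi)+2t^2\|(S+aI)\xi\|^2-t^2\big(K\delta+o(1)\big)\|\xi\|^2.$$

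Fix $\delta$ small, and then take the neighborhood small and $k$ large. We obtain $q(\xi^+)\ge(1+at^2)^2q(\xi)$. Since $\|I-P+P^2\|<1$, we also obtain $\|e^+\|<\delta\|\xi^+\|$. So $\mathcal C$ is invariant, and $q$ diverges on it because $\sum_kt_k^2=\infty$.

Hence two trajectories that stay in the neighborhood cannot differ by an element of $\mathcal C$. By Lemma A.3(a), $z^*$ is thin. ∎

### C.3. Proof of Theorem 6.3

We keep $\eta$ explicit in this proof.

The equation $\nabla_vf=0$ gives $y=0$, and the other stationarity equations then give $u=0$ and $v=0$. At the origin, $H$ is invertible, $B=0$ and $S_{\rm res}=-1$. For small $u<0$ and small $y$, we have $f(u,0,y)\le-u^2/2<0$. So the origin is not a local minimax point.

**Rescaling.** Where $\chi=1$, the update direction is
$$-\Lambda_\tau F_{{\rm alt},\sqrt\tau}=\Big(t^2(u-\|y\|^2),\ \ -t^2y,\ \ v+\big(2u-\|y\|^2-\eta t+2\eta t(u-\|y\|^2)\big)y\Big).$$
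At time $k$, with $t=t_k$, write
$$u=t\hat u,\qquad v=t^{3/2}\hat v,\qquad y=t^{1/2}\hat y,$$
and identify $\mathbb R^2$ with $\mathbb C$. The assumption on the schedule gives $t_k/t_{k+1}=1+o(t_k^2)$. On bounded sets of rescaled variables, and for large $k$, all evaluation points lie where $\chi=1$. The half step moves the rescaled variables by $O(t)$. Hence, uniformly on such sets,
$$\begin{aligned}\hat u^+&=\hat u+\eta t^2\big(\hat u-|\hat y|^2+o(1)\big),\\\hat v^+&=\hat v-\eta t\hat y+O(t^2),\\\hat y^+&=\hat y+\eta t\big(\hat v+(2\hat u-|\hat y|^2-\eta)\hat y\big)+O(t^2).\end{aligned}$$

**Removing the rotation.** For $\hat y\ne0$, define $\zeta\in\mathbb R$ and $\xi\in\mathbb R^3$ by
$$\zeta=\hat u-\eta,\qquad\hat v/\hat y=\xi_1+i(1+\xi_2),\qquad\xi_3=2\hat u-|\hat y|^2-\eta.$$
Then $|\hat y|^2=\eta+2\zeta-\xi_3$ and $\hat u-|\hat y|^2=\xi_3-\zeta$. For small $\zeta$ and $\xi$, the ratio $g=\hat v/\hat y$ and the variable $\xi_3$ satisfy
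$$g^+=g-\eta t(1+g^2+g\xi_3)+O(t^2),\qquad\xi_3^+=\xi_3-2\eta t|\hat y|^2(\xi_1+\xi_3)+O(t^2).$$
Consequently,
$$\begin{aligned}\zeta^+&=\zeta+\eta t^2\big(\xi_3-\zeta+o(1)\big),\\\xi^+&=\xi+\eta t\big(E\xi+O(\|\xi\|^2+\zeta^2)+o(1)\big),\end{aligned}\qquad E:=\begin{bmatrix}0&2&0\\-2&0&-1\\-2\eta&0&-2\eta\end{bmatrix}.$$

The characteristic polynomial of $E$ is $\lambda^3+2\eta\lambda^2+4\lambda+4\eta$. Since $2\eta\cdot4>4\eta$, the Routh–Hurwitz criterion puts its roots in the open left half-plane. Lyapunov's equation then gives a norm $\|\cdot\|_E$ and $c>0$ such that $\|I+hE\|_E\le1-ch$ for small $h>0$. We scale this norm so that $|\xi_3|\le\|\xi\|_E$.

**A trapping region.** Let $\mathcal O_k$ be the set of points whose coordinates at time $k$ satisfy $\|\xi\|_E<\delta$ and $|\zeta|<2\delta$. It is open and nonempty. For small $\delta$, the rescaled variables are bounded on it and $|\hat y|$ is bounded away from $0$. On $\mathcal O_k$,
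$$\|\xi^+\|_E\le(1-c\eta t)\delta+\eta t\big(K\delta^2+o(1)\big),\qquad|\zeta^+|\le2\delta(1-\eta t^2)+\eta t^2\big(\delta+o(1)\big).$$

Fix a small $\delta$ with $K\delta<c/2$. Then step $k$ maps $\mathcal O_k$ into $\mathcal O_{k+1}$ for all $k$ from some $k_1$ on. Every trajectory with $z_{k_1}\in\mathcal O_{k_1}$ therefore satisfies $z_k=O(t_k^{1/2})\to0$.

By Lemma A.1(a), each earlier step is a homeomorphism of $\mathbb R^5$. The corresponding initial points thus form a nonempty open set. ∎

### C.4. Proof of Theorem 6.4

Let $W$ be the map of Algorithm 1 and let $\tau(z)$ be its separation. Put $t(z)=\tau(z)^{-1/2}$, with $t(z)=0$ on $Z$.

**Lemma C.2.** *Let $\ell\le1/3$.*

*(a) If $z\notin Z$, then $\|F(W(z))\|/\|F(z)\|\in[1/3,5/3]$ and $|\tau(W(z))^2-\tau(z)^2|\le2$.*

*(b) If $0<\|F(z)\|\le1$, then $\|F(z)\|\le Ke^{-\tau(z)^2}$.*

*(c) With $t=\max\{t(z),t(z')\}$,*
$$\|W(z')-W(z)-(w_t(z')-w_t(z))\|\le\ell t^5\|z'-z\|.$$
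*In particular, $W-\mathrm{id}$ is a contraction.*

*Proof.* Lemma A.1(b) gives $\|W(z)-z\|\le2\|F(z)\|$, which yields the bound on the ratio. Since $\tau^2$ is a $1$-Lipschitz function of $\log\|F\|$, part (a) follows. Part (b) follows from $\tau^2\le\varphi(0)^2+\log(1+1/\|F\|)$.

For (c), we may assume $r:=\|F(z)\|\ge r':=\|F(z')\|$, so that $t=t(z)$. The case $r'=0$ is immediate. Otherwise, $t':=t(z')$ satisfies
$$0\le t-t'\le\tfrac14t^5(t'^{-4}-t^{-4})\le\tfrac14t^5\log(r/r').$$
By Lemma A.1(c),
$$\|w_t(z')-w_{t'}(z')\|\le t^5r'\log(r/r')\le t^5(r-r')\le\ell t^5\|z'-z\|.$$
Finally, Lemma A.1(a) bounds the Lipschitz constant of $W-\mathrm{id}$ by $0.55+1/3<1$. ∎

**Proof of (i).** A trajectory starting in $Z$ is constant, and by Lemma C.2(a) the other trajectories never reach $Z$.

Steps 1–3 of Section C.1 use only (15), regardless of how the $t_j$ are chosen. By Lemma C.2(a), $t_j^{-4}$ changes by $O(t^{-2})$ over a block, so $t_j-t=O(t^3)$. If $\mathcal U$ is small and $z_k\in\mathcal U$, then $t$ is small, and
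$$a_k\le K_0\|F(z_k)\|\le Ke^{-t^{-4}}\le t^\omega.$$
Thus (15) holds whenever $z_k\in\mathcal U$. The iteration in Step 4 then gives stability and (3).

The residual decreases by at most a factor of $3$ per step. For the logarithmic choice of $\varphi$, this gives $\tau_k=O(\log k)$ and hence the stated rate.

**Proof of (ii).** By Lemmas C.2(c) and A.3(c), it suffices to show that each point $z^*$ in question is thin. Since $H(z^*)\ne0$, the set $Z$ lies locally in a $C^1$ hypersurface. We may therefore restrict attention to nonstationary trajectories.

For two such trajectories, put
$$\Delta_k=z_k'-z_k,\qquad t_k=\max\{t(z_k),t(z_k')\},\qquad\tau_k=t_k^{-2}.$$
By Lemma C.2,
$$|\tau_{k+1}^2-\tau_k^2|\le2,\qquad\Delta_{k+1}=w_{t_k}(z_k')-w_{t_k}(z_k)+O(t_k^5\|\Delta_k\|).\tag{18}$$
In particular, $\sum_kt_k^2=\infty$.

If $\lambda_{\max}(B(z^*))\ne0$, the proof of Theorem 6.2 applies, because the error in (18) is absorbed in Lemma A.3(b) and in (17). From now on, let $z^*$ be regular. Then $S_{\rm res}(z^*)$ has a negative eigenvalue. Choose $a>0$ such that all its negative eigenvalues are below $-3a$.

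*Step 1: a uniform spectral gap.* We claim that, for $p\in Z$ near $z^*$ and small $t$, the matrix $J/t^2$ has a real eigenvalue below $-3a$ and none in $[-3a,-a]$.

Since $\operatorname{rank}R$ is constant, $\sigma_+(R(p))$ is bounded below and $\ker R(p)$ varies continuously. So there are bounded vectors $v=(x,y)\in\ker R(p)$ for which $v^\top H(p)v+3a\|x\|^2$ is at most a fixed negative number. By (11), $\Gamma(3a)$ has a negative eigenvalue for small $t$. Hence $\Gamma(\sigma)$ is singular for some $\sigma>3a$.

If the second assertion failed, there would be $p_n\to z^*$, $t_n\to0$ and eigenvalues $s_n\to s\in[-3a,-a]$. By Lemma B.1(b), a subsequence of the eigenvectors converges to a solution of
$$Ax+Cy=sx,\qquad C^\top x+By=0,\qquad\|x\|=1$$
at $z^*$. Then $x\in\operatorname{range}U$ and $y+B^\dagger C^\top x\in\ker B$. Since $U^\top C$ vanishes on $\ker B$, we get $S_{\rm res}U^\top x=sU^\top x$. This contradicts the choice of $a$.

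Now let $N(p,t):=\tilde M(p,t)^{\lceil t^{-2}\rceil}$. By (8), eigenvalues of $J$ with nonnegative real part give eigenvalues of $N$ of modulus at most $1$. By Lemma B.1, the others have the form $t^2s$ with $s\in[-1,0)$, and they give $e^{|s|}+o(1)$ as $t\to0$. Together with Lemma C.1, this places $N(p,t)$ in the compact set
$$\mathcal N:=\big\{N:\ \|N\|\le K,\ \ \rho(N)\ge e^{5a/2},\ \ \text{no eigenvalue has modulus in }(e^{3a/2},e^{5a/2})\big\}.$$
Let $Q_N$ be the forms of Lemma A.2 for $r=e^{2a}$.

*Step 2: slow variation.* Suppose that both trajectories stay in a ball $\mathcal U$ about $z^*$. Below, $o(1)$ is uniform as the radius of $\mathcal U$ tends to $0$. Let $p_k$ be a stationary point nearest to $z_k$, and put
$$N_k=N(p_k,t_k),\qquad v_k=\Sigma_{t_k}\Delta_k,\qquad k'=k+\lceil\tau_k\rceil,\qquad t=t_k.$$

By (18), $\tau_j-\tau_k=O(1)$ and $t_j-t=O(t^3)$ for $k\le j\le k'$. By Lemma C.2(b), the residuals in this block are smaller than any fixed power of $t$ once $\mathcal U$ is small. Lemma A.1(b) and Assumption 2 therefore give
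$$\|z_j-z_k\|,\ \ \|z_j'-z_k'\|,\ \ \|z_j-p_j\|\ \le\ t^{\omega+1}\qquad(k\le j\le k').\tag{19}$$

We claim that $\|N_{k'}-N_k\|=o(1)$. By (12), (19) and Assumption 3,
$$\tilde M(p_{k'},t_{k'})-\tilde M(p_k,t_k)=O(t^3).$$
Both matrices have norm $1+O(t^2)$, so their powers with a common exponent $O(t^{-2})$ differ by $O(t)$.

The two exponents differ by $O(1)$. Hence the remaining error is at most $K\|\tilde M^i(\tilde M-I)\|$ for any fixed $i$, once $t$ is small. By (12),
$$\tilde M=\operatorname{diag}\{I,\ I-P+P^2\}+O(t),$$
and the leading matrix is symmetric with spectrum in $[0,1]$. So this error is at most $K/i+O_i(t)$. Choosing $i$ large and then $\mathcal U$ small proves the claim.

*Step 3: expansion.* Suppose that
$$\|v_k\|\le t_k^\omega\qquad\text{and}\qquad Q_{N_k}(v_k)>0.\tag{20}$$
By (19), both trajectories stay within $O(t^{\omega-1})$ of $p_k$ during the block. By (13), (18) and Lemma C.1,
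$$v_{k'}=N_kv_k+o(\|v_k\|).$$
Lemma A.2 therefore gives
$$Q_{N_{k'}}(v_{k'})\ge r^2Q_{N_k}(v_k)+\tfrac14\|v_k\|^2.\tag{21}$$

The size condition in (20) also persists. Indeed, (19) gives $\|v_{k'}-v_k\|\le2t^{\omega+1}+o(\|v_k\|)$. By (21) and Step 2,
$$\tfrac14\|v_k\|^2\le Q_{N_{k'}}(v_{k'})-Q_{N_k}(v_k)\le Kt^{\omega+1}\|v_k\|+o(\|v_k\|^2).$$
Thus $\|v_k\|\le Kt^{\omega+1}$, and so $\|v_{k'}\|\le Kt^{\omega+1}\le t_{k'}^\omega$.

By induction, (20) holds at the start of every later block. Then (21) makes the values of the forms grow geometrically while the vectors remain bounded, which is impossible. Hence (20) never holds for two trajectories that stay in $\mathcal U$.

*Step 4: measure zero.* Let $E$ be the set of nonstationary points whose trajectories stay in $\mathcal U$. Fix $z_0\in E$ and a nearest stationary point $p_0$.

As $z_0'\to z_0$ in $E$, the number $\tau_0=\min\{\tau(z_0),\tau(z_0')\}$ tends to $\tau(z_0)$ from below, so its ceiling is eventually $\lceil\tau(z_0)\rceil$. The forms $\Delta\mapsto Q_{N_0}(\Sigma_{t_0}\Delta)$ therefore converge to a fixed form $q$ that takes a positive value. The size condition in (20) also holds for $z_0'$ close to $z_0$.

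By Step 3, for small $c>0$, the translated nonempty open cone $z_0+\{\Delta:q(\Delta)>c\|\Delta\|^2\}$ contains no point of $E$ near $z_0$. Lemma A.3(a) shows that $E$ is null, so $z^*$ is thin. ∎

### C.5. Proof of Corollary 6.5

The map $W$ is continuous, so every limit $\bar z$ is a fixed point. If $\bar z\notin Z$, then $t=t(\bar z)>0$ and $G_t(\bar z-G_t(\bar z))=0$. Lemma A.1(a) gives $\|G_t(\bar z)\|\le\ell'\|G_t(\bar z)\|$, so $G_t(\bar z)=0$. This implies $\bar z\in Z$, a contradiction. Thus every limit is stationary.

In the first two cases, every stationary point is isolated and satisfies Assumptions 2 and 3. Those with $\lambda_{\max}(B)=0$ are therefore regular, and Theorem 6.4(ii) covers all of $\mathcal T^*$.

For general analytic $f$, let $X$ be the union of the boundaries, relative to $Z$, of the relatively open sets
$$\{\lambda_{\max}(B)>0\}\qquad\text{and}\qquad\{\operatorname{rank}R\ge j\},\quad j=1,\dots,d_2.$$
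The boundary of an open set is closed and nowhere dense, so the same holds for $X$. Every point of $Z\setminus X$ with $\lambda_{\max}(B)=0$ is regular, and Theorem 6.4(ii) applies again. ∎
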